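\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\CC}{\mathcal{C}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dc}{d_{\mathrm{ch}}}
\newcommand{\rH}{\overline{\rho}_{\mathrm H}}
\newcommand{\rC}{\overline{\rho}_{\mathrm{ch}}}
\newcommand{\rHr}{\overline{\rho}_{\mathrm H}^{\,\mathrm{rand}}}
\newcommand{\rCr}{\overline{\rho}_{\mathrm{ch}}^{\,\mathrm{rand}}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Poisson Laws for Covering: Constant-Rate Reed--Solomon Codes Match the Random-Coding Bound}
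\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance from a uniformly random point to a structured code. We first show that, for every linear MDS code of length $n$ and rate in $[\varepsilon,1-\varepsilon]$, balls of any common radius around the codewords leave uncovered a fraction $e^{-\lambda}+O(n^{-c})$ of the space. Here $\lambda$ is their total relative volume and $c=c(\varepsilon)>0$. Consequently, the average covering radius of every generalized Reed--Solomon code of such a rate equals the random-coding bound up to an additive $O(n^{-c})$, for all fields and evaluation points. The advantage over random codes observed at short lengths therefore vanishes.

We then show that, in the binary Hamming space, a condition on pairs of codewords forces a mixed Poisson law at every fixed rate in $(0,1)$. In particular, no binary code whose distance distribution is at most $2^{o(n)}$ times the binomial one beats the random-coding bound by more than $o(1)$, and every ensemble of pairwise independent uniform codewords attains the bound up to $o(1)$. Finally, we give a randomized multi-level version of character-Reed--Solomon codes. Over large enough fields, of polynomial size at a fixed number of bits per coordinate, it attains the random-coding bound for uniformly distributed lines in $\BC^n$ up to a factor $1+o(1/n)$.
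\end{abstract}

\section{Introduction}

A code can serve as a quantizer: each point of the ambient space is replaced by a nearest codeword. The classical covering radius is the largest error made in this way. For most applications the expected error matters more, and the two can be very different. Reed--Solomon (RS) codes illustrate this well. Their covering radius is the largest possible for a linear code, yet a typical word lies much closer to the code.

Riasat and Mahdavifar~\cite{RM} call the expected error the \emph{average covering radius}. Using the one-shot theory of Elkayam and Feder~\cite{EF}, they computed it for random codebooks in the Hamming and Grassmann spaces, and proposed these values as benchmarks for structured codes. This work compares several classes of structured codes with these benchmarks, with an error that tends to zero.

\subsection{Problem Motivation}

The simulations in~\cite{RM} raise three questions. First, short generalized Reed--Solomon (GRS) codes have a smaller average covering radius than random codes of the same size. What is the average covering radius of a long GRS code, and does the advantage persist? Second, can other kinds of structure produce a lasting advantage? Third, the character-Reed--Solomon (CRS) codes of~\cite{RM} fall short of the benchmark in the Grassmann space. Can a version with several amplitude levels, as suggested there, reach it?

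These questions turn on one random variable, the number $N$ of codewords within a given distance of a random point. Its mean $\lambda$ depends only on the radius and the size of the code. For a random code, $N$ is nearly Poisson, so the uncovered fraction is about $e^{-\lambda}$. For a structured code one usually controls only the variance of $N$, through the distance distribution. This settles the radii with $\lambda\to0$ or $\lambda\to\infty$. Any constant advantage over random codes would come from the radii in between.

In that range, information about pairs of events is insufficient in general. For example, let $A$ be a uniformly random binary $d\times(d+1)$ matrix. The events $\{Ax=0\}$, for $x\neq0$, are pairwise independent and have total probability less than $2$, yet one of them always occurs. Our main task is to exclude higher-order dependence of this kind.

\subsection{Related Work}

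Ordentlich~\cite{Ord} showed that the expected Hamming distortion of a random binary linear code is within an additive constant of the sphere-covering bound. Diamond and Gruen~\cite{DG} and Crites and Stewart~\cite{CS} estimated the probability that a random word is close to a code, in connection with proximity gaps for RS codes. Our Lemma~\ref{lem:variance} is a second-moment estimate in the same spirit, and \cite[Theorem~5]{RM} bounds the coverage of an MDS code using pairwise intersections. Li and Wan~\cite{LW} counted the RS codewords at each distance from a received word of low degree. To our knowledge, the limiting law for a uniformly random word at constant rate has not been determined before.

Our proof for MDS codes concerns intersections of many subspaces spanned by columns of a parity-check matrix. Codes for which \emph{all} such intersections are generic are the higher-order MDS codes of Brakensiek, Gopi and Makam~\cite{BGM}. We show that, in the range we need, \emph{almost all} of them are generic for every MDS code.

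Whether random coverings are optimal is an old question in Euclidean geometry~\cite{EFR}. Hoehner and Kur~\cite{HK} proved asymptotic optimality on the sphere in dimension $d$ for antipodal families of $e^{o(\sqrt d)}$ caps. Comparing a distance distribution with the binomial one is a standard device in channel coding~\cite{SF}.

The last step of our binary argument uses the principle that a point process preserved by independent motions of its points is mixed Poisson. This principle is due to Liggett~\cite{Lig}, and Biskup and Louidor~\cite{BL} used it to identify an extremal process. In our setting, the work lies in proving that the motions are independent.

\subsection{Our Contribution}

We first determine the average covering radius of all linear MDS codes of rate in $[\varepsilon,1-\varepsilon]$. Let $\lambda_r$ be the expected number of codewords within distance $r$ of a random word, and let $r_0$ be the least radius with $\lambda_{r_0}\ge q^{-1/2}$. We prove that
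\begin{align*}
\rH(\CC)=r_0+e^{-\lambda_{r_0}}+O(n^{-c}),
\end{align*}
and the same formula holds for random codes (Theorem~\ref{thm:mds} and Corollary~\ref{cor:average}). The proof uses only the MDS property and linearity. We also show that the puncturing algorithm of~\cite{RM,RM0} gains only $O(\log n/\log\log n)$ over the redundancy bound at these rates, while the nearest codeword gains $\Theta(n/\log n)$ over fields of polynomial size. The same estimate disproves the remaining part of~\cite[Conjecture~1]{RM}.

Next, we consider binary codes of any fixed rate in $(0,1)$, not necessarily linear. We assume that two codewords near a random word are rarely closer to each other than two random points of the ball would be. We prove that this assumption on pairs makes the error patterns of \emph{any fixed number} of nearby codewords jointly independent in the limit. It follows that such codes cannot beat the random-coding bound by more than $o(1)$, and that pairwise independent ensembles attain it (Theorem~\ref{thm:binary}). We do not know whether the assumption can be removed.

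Finally, we replace the character in a CRS code by a random table of complex values. If $n^3=o(q^{1-k/(n-1)})$, the resulting ensemble attains the Grassmann random-coding bound for the uniform source up to a factor $1+o(1/n)$ (Theorem~\ref{thm:crs}).

Section~\ref{sec:prelim} collects notation and standard facts. Sections~\ref{sec:mds}, \ref{sec:binary} and~\ref{sec:crs} treat MDS codes, binary codes and multi-level CRS codes, respectively. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $B(y,r)$ for the Hamming ball of radius $r$ around $y\in\fq^n$, and $\Vol_q(r,n)$ for its size. The binary entropy function is $H_2$, and $(N)_j:=N(N-1)\cdots(N-j+1)$. The source $Y$ is always uniform on the ambient space and independent of the code.

\subsection{Average Covering Radius and the Random-Coding Bound}

For a code $\CC$ with $M$ codewords in $\fq^n$, put
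\begin{align}
\lambda_r:=M\Vol_q(r,n)\,q^{-n}=\E\,|\CC\cap B(Y,r)|.
\end{align}
The average covering radius of $\CC$, and its expectation for $M$ independent uniform codewords, are
\begin{align}
\label{eq:rho}
\rH(\CC):=\E\,\dH(Y,\CC)=\sum_{r=0}^{n-1}\Pr[\dH(Y,\CC)>r],
\qquad
\rHr:=\sum_{r=0}^{n-1}\Bigl(1-\frac{\lambda_r}{M}\Bigr)^{M}.
\end{align}
The second quantity is the random-coding bound of~\cite[Theorem~1]{RM}, written as a sum of tail probabilities.

On the space $G_{1,n}(\BC)$ of lines in $\BC^n$, the chordal distance $\dc$ is the sine of the angle between two lines. A ball of radius $z\le1$ has measure $z^{2n-2}$. The corresponding quantities are~\cite[Theorem~2]{RM}
\begin{align}
\rC(\CC):=\E\,\dc(Y,\CC),\qquad \rCr:=\int_0^1(1-z^{2n-2})^M\,dz .
\end{align}

\subsection{MDS Codes}

Let $\CC$ be a linear $[n,k]_q$ MDS code with $2\le k\le n-2$, and put $h:=n-k$. The dual $\CC^\perp$ is MDS, and $k,h\le q-1$~\cite[Chapter~11]{MS}. In particular, $n\le2(q-1)$. For $E\subseteq[n]$, define
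\begin{align}
U_E:=\{u\in\CC^\perp: u|_E=0\},\qquad\text{so that}\qquad\dim U_E=\max\{h-|E|,0\}.
\end{align}
A word $y$ agrees with some codeword outside $E$ if and only if $y\perp U_E$. If $|E|\le h$, that codeword is unique.

\subsection{Poisson Approximation}

A \emph{mixed Poisson} variable is a Poisson variable whose mean is itself random. We use three standard tools.

\begin{itemize}
\item \emph{Bonferroni's inequalities.} For integers $N\ge0$ and $m\ge1$,
\begin{align}
\label{eq:bonf}
\Bigl|\one_{\{N=0\}}-\sum_{j<m}\frac{(-1)^j(N)_j}{j!}\Bigr|\le\frac{(N)_m}{m!}.
\end{align}
\item \emph{Le Cam's inequality}~\cite{LeCam}. A sum of independent indicators with means $p_i$ is within total variation distance $\sum_ip_i^2$ of a Poisson variable with mean $\sum_ip_i$.
\item \emph{The Chen--Stein bound}~\cite[Theorem~1]{AGG}. Let $N=\sum_fI_f$ be a finite sum of indicators with mean $\lambda$. Suppose that each $f$ lies in a set $D_f$ such that $I_f$ is independent of the family $(I_g)_{g\notin D_f}$. Then
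\begin{align}
\label{eq:agg}
|\Pr[N=0]-e^{-\lambda}|\le b_1+b_2,\qquad
b_1:=\sum_f\sum_{g\in D_f}\E I_f\,\E I_g,\quad
b_2:=\sum_f\sum_{g\in D_f\setminus\{f\}}\E[I_fI_g].
\end{align}
Under the same hypothesis, $\Var N\le\lambda+b_2$.
\end{itemize}

\section{Covering Using MDS Codes}
\label{sec:mds}

In this section, $\varepsilon\in(0,1/2)$ is fixed and $\CC$ is a linear $[n,k]_q$ MDS code with $\varepsilon n\le k\le(1-\varepsilon)n$. Implied constants depend only on $\varepsilon$, and $n$ is large in terms of $\varepsilon$.

\begin{theorem}
\label{thm:mds}
There is a constant $c=c(\varepsilon)>0$ such that, for every such code and every radius $r$,
\begin{align}
\label{eq:main}
\Pr[\dH(Y,\CC)>r]=e^{-\lambda_r}+O(n^{-c}).
\end{align}
Moreover, along any sequence of such codes and radii with $n\to\infty$ and $\lambda_r\to\lambda<\infty$, the list size $|\CC\cap B(Y,r)|$ converges in distribution to a Poisson variable with mean $\lambda$.
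\end{theorem}

We index nearby codewords by their error sets $E$. The danger is that the conditions $Y\perp U_{E_1},\dots,Y\perp U_{E_j}$ might force, or nearly force, another condition $Y\perp U_E$. For this to happen, a sum of dual codewords must have many zeros that are caused by cancellation. We first show that such cancellation is rare.

\subsection{Zeros of Sums of Dual Codewords}

Put $\beta:=\varepsilon^2/6$ and $\sigma:=\varepsilon\beta^2/64$. Choose $\gamma\in(0,\sigma/2]$ with $H_2(\gamma)\le\sigma$.

\begin{lemma}
\label{lem:zeros}
Let $W\subseteq\fq^n$ be a subspace of dimension at most $\gamma n$. Let $E$ be a uniformly random subset of $[n]$ of size $h-t$, where $1\le t\le\gamma n$. With probability at least $1-4\cdot2^{-\sigma n}$, every vector $u+w$ with $0\ne u\in U_E$ and $w\in W$ has fewer than $\beta n$ zeros outside $E$.
\end{lemma}

\begin{proof}
Call $E$ bad if the conclusion fails. Put $s:=\lfloor\sigma n\rfloor$ and $D:=s+t$, so that $D\le2s\le\beta n/2$. Generate $E$ by choosing a set $E'$ of size $h-D$, and then a uniform $s$-subset $E''$ of $X:=[n]\setminus E'$. We condition on $E'$. Note that $|X|\ge\varepsilon n$, and that a nonzero vector of $U_{E'}$ has fewer than $D$ zeros in $X$.

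For a $D$-subset $Z$ of $X$, define
\begin{align*}
V_Z:=\{u\in U_{E'}: u|_Z\in W|_Z\}.
\end{align*}
Restriction to $Z$ is injective on $U_{E'}$, so $\dim V_Z\le\dim W\le\gamma n$.

We count the zero sets of nonzero vectors $u\in V_Z$. The vectors of $V_Z$ that vanish wherever $u$ does form a subspace. It is cut out by fewer than $\dim V_Z$ coordinates, and its common zero set is the zero set of $u$. Hence there are at most $\sum_{i\le\gamma n}\binom ni\le2^{\sigma n}$ zero sets. Each contains at most $2^D$ subsets of $X$. Thus, for each fixed $Z$,
\begin{align}
\label{eq:fixedZ}
\Pr[\text{some nonzero }u\in V_Z\text{ vanishes on }E'']\le 2^{\sigma n}2^D\binom{|X|}{s}^{-1}\le2^{\sigma n}2^D\Bigl(\frac{\sigma}{\varepsilon}\Bigr)^s .
\end{align}

Now let $Z$ be a uniform $D$-subset of $[n]$, independent of $E$. Suppose that $E$ is bad, with witnesses $u$ and $w$. With probability at least $(\beta/2)^D$, the set $Z$ consists of zeros of $u+w$ outside $E$. In that case $Z\subseteq X$, $u\in V_Z$, and $u$ vanishes on $E''$. Comparing with~\eqref{eq:fixedZ} gives
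\begin{align*}
\Pr[E\text{ is bad}]\le2^{\sigma n}\Bigl(\frac4\beta\Bigr)^{2s}\Bigl(\frac\sigma\varepsilon\Bigr)^s=2^{\sigma n}4^{-s}\le4\cdot2^{-\sigma n},
\end{align*}
as desired.
\end{proof}

\subsection{Generic Tuples of Error Sets}

Put $m:=\lfloor(\gamma/4)\ln n\rfloor$, and fix a radius $r=h-t$ with $1\le t\le n/\ln n$.

\begin{definition}[Generic Tuple]
A tuple $(E_1,\dots,E_j)$ of $r$-subsets of $[n]$ is \emph{generic} if it has the following two properties.
\begin{enumerate}[(G1)]
\item The spaces $U_{E_i\setminus S_i}$ are linearly independent whenever $S_i\subseteq E_i$ and $\sum_i|S_i|\le10m$.
\item Every vector of $U_{E_1}+\dots+U_{E_j}$ with at least $r$ zeros lies in one of the $U_{E_i}$.
\end{enumerate}
\end{definition}

The sets in a generic tuple are distinct. Permuting a generic tuple, or deleting entries from it, leaves it generic. We also regard the empty tuple as generic.

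\begin{lemma}
\label{lem:generic}
For $j\le2m$, the fraction of $j$-tuples of $r$-sets that are not generic is at most $2^{-\sigma n/2}$.
\end{lemma}

\begin{proof}
Choose the $E_i$ independently, each as a uniformly random ordered list of $r$ distinct coordinates. Specify $S_i$ by positions in the $i$th list. There are at most $(2mn+1)^{10m}=2^{o(n)}$ ways to do this with $\sum_i|S_i|\le10m$. For each of them, the sets $E_i':=E_i\setminus S_i$ are independent and uniform of their respective sizes, and
\begin{align*}
\sum_i\dim U_{E_i'}\le2mt+10m\le\gamma n .
\end{align*}
We may therefore apply Lemma~\ref{lem:zeros} to $E_i'$ with $W=\sum_{l\ne i}U_{E_l'}$. Also, by Hoeffding's inequality, $|E_i\cap E_l|\le r^2/n+\beta n$ for given $i\ne l$, except with probability $e^{-2\beta^2n}$. By a union bound, all these conclusions hold together except with probability $2^{-\sigma n/2}$.

Assume that they hold. Let $v=\sum_iu_i$ with $u_i\in U_{E_i'}$, and suppose that two terms $u_i$ and $u_l$ are nonzero. Then $v$ has fewer than $\beta n$ zeros outside $E_i$, and fewer than $\beta n$ zeros outside $E_l$. Its number of zeros is thus less than
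\begin{align*}
r^2/n+3\beta n\le r,
\end{align*}
where we used $r\ge\varepsilon n/2$ and $1-r/n\ge\varepsilon$. In particular $v\ne0$, which proves (G1). Taking all $S_i$ empty proves (G2).
\end{proof}

\subsection{Proof of the Poisson Law}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
Comparing the sizes of consecutive spheres, and using $(1-1/q)^{h}\ge1/e$, gives
\begin{align}
\label{eq:growth}
\l_{}\!\lambda_{r+1}\ge\varepsilon(q-1)\lambda_r\quad(r<h),\qquad \lambda_h\ge\frac1e\binom nk .
\end{align}
If $r\ge h$, then every word is covered, and~\eqref{eq:main} follows from~\eqref{eq:growth}. Let $r=h-t$ with $t\ge1$. The expected number of codewords at distance exactly $r$ from $Y$ is
\begin{align*}
\mu:=\binom nr q^{-t}(1-1/q)^r=\lambda_r(1-O(1/n)).
\end{align*}
If $\mu<1/n$, both sides of~\eqref{eq:main} equal $1-O(1/n)$. Otherwise $q^t\le n2^n$, so $t\le n/\ln n$ and Lemma~\ref{lem:generic} applies.

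Call an $r$-set $E$ a \emph{solution} if $Y$ differs from some codeword precisely on $E$. Solutions correspond bijectively to codewords at distance $r$ from $Y$. Distinct solutions $E,E'$ satisfy $|E\cup E'|>h$, because $\CC$ has minimum distance $h+1$. Hence
\begin{align}
\label{eq:distinct}
U_E\cap U_{E'}=\{0\}\qquad\text{for distinct solutions }E,E'.
\end{align}
Retain each $r$-set independently with probability $\pi:=\min\{1,m/(100\mu)\}$. Let $N$ be the number of retained solutions. Its mean is $\nu:=\pi\mu\le m/100$.

\emph{Step 1: generic tuples.} Fix a generic tuple $(E_1,\dots,E_j)$ with $j\le m$. By (G1), $Y$ is orthogonal to all the $U_{E_i}$ with probability $q^{-jt}$. Condition on this event. The sets $E_i$ are then all solutions unless one of the $jr$ events
\begin{align*}
Y\perp U_{E_i\setminus\{x\}},\qquad x\in E_i,
\end{align*}
occurs. By (G1), these events have conditional probability $1/q$ each, and any $10m$ of them are conditionally independent. Apply~\eqref{eq:bonf} at order $10m$ both to these events and to fully independent ones. The probability that none occurs then differs from $(1-1/q)^{jr}$ by at most
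\begin{align*}
2\binom{jr}{10m}q^{-10m}\le\frac{2m^{10m}}{(10m)!}\le2e^{-13m}.
\end{align*}
Let $G_j$ count the generic ordered $j$-tuples of retained solutions. Since $(1-1/q)^{jr}\ge e^{-m}$, Lemma~\ref{lem:generic} gives
\begin{align}
\label{eq:moments}
\E G_j=\nu^j\bigl(1+O(e^{-12m})\bigr),\qquad 0\le j\le m .
\end{align}

\emph{Step 2: the remaining tuples.} For $j\le2m$, let $B_j$ count the ordered $j$-tuples of distinct retained solutions that are not generic, but whose first $j-1$ entries form a generic tuple. Consider such a tuple. Every vector of $U_{E_j}$ has at least $r$ zeros, so (G2) and~\eqref{eq:distinct} imply
\begin{align*}
U_{E_j}\cap(U_{E_1}+\dots+U_{E_{j-1}})=\{0\}.
\end{align*}
The $j$ spaces are therefore still independent, and a given tuple is counted by $B_j$ with probability at most $(\pi q^{-t})^j$. By Lemma~\ref{lem:generic},
\begin{align}
\label{eq:B}
\sum_{j\le2m}\E B_j\le2^{-\sigma n/2}\sum_{j\le2m}(e\nu)^j\le2^{-\sigma n/3}.
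\end{align}

Let $\CG$ be the event that every tuple of at most $m$ distinct retained solutions is generic. Suppose that $\CG$ fails, and fix a tuple that witnesses this. To any tuple counted by $G_j$, append the entries of the witness that it does not already contain, one at a time. Stop when the tuple ceases to be generic, which must happen. The result is counted by some $B_i$ with $i\le j+m$, and it begins with the original tuple. Thus, by~\eqref{eq:B},
\begin{align}
\label{eq:offG}
\E[G_j\one_{\CG^c}]\le2^{-\sigma n/3},\qquad0\le j\le m .
\end{align}

\emph{Step 3: conclusion.} On $\CG$ we have $G_j=(N)_j$ for $j\le m$. By~\eqref{eq:bonf}, \eqref{eq:moments} and~\eqref{eq:offG},
\begin{align*}
\Pr[N=0]=e^{-\nu}+O\Bigl(\frac{\nu^m}{m!}+e^{\nu-12m}+2^{-\sigma n/3}\Bigr)=e^{-\nu}+O(e^{-m}).
\end{align*}
If $\mu\le m/100$, then $\pi=1$, and $\Pr[\dH(Y,\CC)>r]$ differs from $\Pr[N=0]$ by at most $\lambda_r-\mu=O(m/n)$. If $\mu>m/100$, then $\Pr[\dH(Y,\CC)>r]\le\Pr[N=0]$ and $e^{-\lambda_r}$ are both $O(e^{-m/100})$. This proves~\eqref{eq:main} with $c=\gamma/400$.

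Finally, suppose that $\lambda_r\to\lambda\in(0,\infty)$; the case $\lambda=0$ is trivial. Then $\pi=1$ for large $n$, and the list size equals $N\one_\CG$ with probability $1-o(1)$. By~\eqref{eq:moments} and~\eqref{eq:offG}, the $j$th factorial moment of $N\one_\CG$ tends to $\lambda^j$ for every $j$. This gives the Poisson limit.
\end{proof}

\subsection{Average Covering Radius}

To sum over all radii, we need a bound that decays with $\lambda_r$.

\begin{lemma}
\label{lem:variance}
For every $r$, we have $\Pr[\dH(Y,\CC)>r]\le e^2/\lambda_r$.
\end{lemma}

\begin{proof}
The normalized Fourier coefficient of $\one_{B(0,r)}$ at a vector depends only on the weight $w$ of that vector; call it $\phi_w$. The code $\CC^\perp$ has at most $\binom nwq^{w-k}$ words of weight $w\ge1$. Using Parseval's identity twice,
\begin{align*}
\Var|\CC\cap B(Y,r)|\le q^{k}\sum_w\binom nwq^w|\phi_w|^2
\le\Bigl(\frac q{q-1}\Bigr)^nq^k\sum_w\binom nw(q-1)^w|\phi_w|^2\le e^2\lambda_r .
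\end{align*}
The claim follows from Chebyshev's inequality.
\end{proof}

\begin{corollary}
\label{cor:average}
Let $\CC$ be a linear $[n,k]_q$ MDS code of rate in $[\varepsilon,1-\varepsilon]$, and let $r_0$ be the least radius with $\lambda_{r_0}\ge q^{-1/2}$. Then
\begin{align}
\label{eq:average}
\rH(\CC)=r_0+e^{-\lambda_{r_0}}+O(n^{-c})=\rHr+O(n^{-c}),
\end{align}
where
\begin{align}
\label{eq:r0}
r_0=n-k-(1+o(1))\frac{nH_2(k/n)}{\log_2q}+O(1).
\end{align}
Moreover, every code with $q^k$ codewords in $\fq^n$ has average covering radius at least $\rH(\CC)-1/e-O(n^{-c})$.
\end{corollary}

\begin{proof}
Consider either sum in~\eqref{eq:rho}. A term with $r<r_0$ lies in $[1-\lambda_r,1]$, so by~\eqref{eq:growth} these terms add up to $r_0-O(q^{-1/2})$. A term with $r>r_0$ is at most $e^2/\lambda_r$, so these terms add up to $O(n^{-1/2})$. The term $r=r_0$ is $e^{-\lambda_{r_0}}+O(n^{-c})$, by Theorem~\ref{thm:mds} in the case of $\CC$. This proves~\eqref{eq:average}.

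By the choice of $r_0$, we have $h-r_0=\log_q\binom n{r_0}+O(1)$. This quantity is $o(n)$, and~\eqref{eq:r0} follows. Finally, by the union bound, any code of this size has average covering radius at least
\begin{align*}
\sum_r\max\{1-\lambda_r,0\}\ge r_0+\max\{1-\lambda_{r_0},0\}-O(q^{-1/2}),
\end{align*}
and $e^{-\lambda}-\max\{1-\lambda,0\}\le1/e$ for all $\lambda\ge0$.
\end{proof}

Some restriction on the rate is necessary in~\eqref{eq:average}. For the $[q,q-2]_q$ RS code, the balls of radius $1$ are disjoint and cover a fraction $1-O(1/q)$ of the space. As $q\to\infty$, its average covering radius tends to $1$, while $\rHr\to1+1/e$.

\subsection{Comparison with the Puncturing Algorithm}

The algorithm of~\cite[Section~IV]{RM} runs a decoder on the first $\ell$ coordinates of $Y$, for $\ell=n,n-1,\dots,k$. It stops at the first success and re-encodes the result. With the Guruswami--Sudan decoder, the decoding radius at length $\ell$ is $\tau=\ell-1-\lfloor\sqrt{(k-1)\ell}\rfloor$. The second part of~\cite[Conjecture~1]{RM} asserts that the expected number of punctures is then bounded by a constant.

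\begin{proposition}
For every GRS code of rate in $[\varepsilon,1-\varepsilon]$, the expected number of punctures made by this algorithm, and the expected distance from $Y$ to its output, are both $n-k-O(\log n/\log\log n)$.
\end{proposition}

\begin{proof}
Write $\ell=k+s$. From $(\ell-\tau)^2>(k-1)\ell$ we get $s-\tau>\tau(1-\tau/\ell)-1$. Also $(s-1)/2\le\tau\le s$. Since $q\ge n$, the decoder succeeds at length $\ell$ with probability at most
\begin{align*}
\binom\ell\tau q^{-(s-\tau)}\le n\Bigl(\frac{e\ell}{\tau}\,n^{\tau/\ell-1}\Bigr)^\tau .
\end{align*}
The expression in parentheses is at most $e^2/\tau$ if $\tau\le\ell/\ln n$, and at most $en^{-\varepsilon}\ln n$ otherwise. Hence the probability is at most $n^{-3}$ whenever $\tau\ge L:=\lceil5\ln n/\ln\ln n\rceil$. With probability at least $1-n^{-2}$, the algorithm therefore stops with $s\le2L$. This proves the first claim.

For fixed $s$, the decoder's answer is independent of the remaining coordinates of $Y$. It thus agrees with at most $n/q\le1$ of them in expectation. Summing over $s\le2L$, the output agrees with $Y$ in at most $k+4L+2$ coordinates in expectation. It always agrees in at least $k$.
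\end{proof}

\section{Covering Using Binary Codes}
\label{sec:binary}

The argument above relies on linearity and on a large field. We now give a different argument for binary codes. Fix $\delta\in(0,1/2)$. We consider a sequence of codes $\CC\subseteq\{0,1\}^n$ of sizes $M$ with
\begin{align}
\label{eq:rate}
\frac{\log_2M}{n}\to1-H_2(\delta).
\end{align}
Repeated codewords are allowed and are treated as distinct. The codes may be random, in which case all probabilities and expectations include the choice of the code.

Two independent uniform points of a ball of radius about $\delta n$ are at distance about $2\delta(1-\delta)n$. Our hypothesis excludes pairs of nearby codewords that are substantially closer than this.

\begin{definition}[Separated Codes]
The sequence is \emph{separated} if the following holds for every $\eta>0$ and every sequence of radii $r$ with $\lambda_r$ bounded. With probability tending to $1$, any two codewords in $B(Y,r)$ are at distance at least $(2\delta(1-\delta)-\eta)n$.
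\end{definition}

A sufficient condition is that, for some $\omega=2^{o(n)}$,
\begin{align}
\label{eq:spectrum}
\E\,\#\{\text{ordered pairs of distinct codewords at distance }w\}\le\omega M^2\binom nw2^{-n}\qquad(0\le w\le n).
\end{align}
To see this, we may increase $r$ so that $\lambda_r\ge1$, and then $r/n\to\delta$. The expected number of offending pairs is at most $\omega\lambda_r^2$ times the probability that two independent uniform points of a ball of radius $r$ are too close. That probability is exponentially small.

Condition~\eqref{eq:spectrum} holds with $\omega=1$ whenever the difference of any two codewords is uniform. Examples are ensembles of pairwise independent uniform codewords, linear codes with a random Toeplitz generator matrix, and the ensembles $\{ax:x\in V\}$, where $V$ is a fixed subset of $\mathbb F_{2^n}$ and $a\in\mathbb F_{2^n}$ is uniform.

\begin{theorem}
\label{thm:binary}
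Consider a separated sequence of binary codes satisfying~\eqref{eq:rate}.
\begin{enumerate}[(i)]
\item If $\lambda_r\to\lambda\in(0,\infty)$, then every limit in distribution of $|\CC\cap B(Y,r)|$ along a subsequence is mixed Poisson with mean at most $\lambda$. Consequently,
\begin{align}
\label{eq:converse}
\liminf\Pr[\dH(Y,\CC)>r]\ge e^{-\lambda}.
\end{align}
\item We have $\E\,\rH(\CC)\ge\rHr-o(1)$.
\item If~\eqref{eq:spectrum} holds with $\omega=1$, then the limit in (i) is Poisson with mean $\lambda$, and $\E\,\rH(\CC)=\rHr+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Levels and Random Flips}

Fix radii $r$ with $\lambda_r\to\lambda\in(0,\infty)$, and put $b:=(1-\delta)/\delta$. The \emph{level} of a codeword $c$ at a point $y$ is $s_c(y):=\dH(y,c)-r$. Let $N_K(y)$ be the number of codewords of level at most $K$. Since $r/n\to\delta$,
\begin{align}
\label{eq:intensity}
\E N_K(Y)=\lambda_{r+K}\to\lambda b^K\qquad\text{for every fixed integer }K.
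\end{align}

Given $y$ and codewords $c_1,\dots,c_m$, the \emph{pattern} of a coordinate is the vector $a\in\{0,1\}^m$ with $a_i=1$ precisely when $c_i$ and $y$ differ there. We call the tuple \emph{$\eta$-regular at $y$} if every pattern has frequency within $\eta$ of its probability under $\mathrm{Bernoulli}(\delta)^{\otimes m}$. We will prove the following statement for every $m$.

\begin{quote}
$\mathsf R(m)$: For all fixed $K\ge0$ and $\eta>0$, with probability tending to $1$, every $m$-tuple of distinct codewords of level at most $K$ at $Y$ is $\eta$-regular at $Y$.
\end{quote}

Statement $\mathsf R(1)$ follows from the union bound.

Let $P$ be the Markov kernel that flips one uniformly random coordinate. Let $Y_0,Y_1,\dots$ be the associated chain, started from the uniform distribution. Let $S_\tau$ be a sum of $\tau$ independent steps, equal to $-1$ with probability $\delta$ and to $+1$ otherwise. Note that $\E b^{-S_\tau}=1$. For a given $K$, define
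\begin{align*}
p_\tau(s):=\Pr[s+S_\tau\le K],\qquad W_\tau(y):=\sum_{c\in\CC}p_\tau(s_c(y)).
\end{align*}
Let $S_\tau'$ be an independent copy of $S_\tau$. For fixed $\tau$, \eqref{eq:intensity} gives
\begin{align}
\label{eq:W}
\E W_\tau(Y)&\to\lambda b^K,\\
\label{eq:squares}
\E\sum_cp_\tau(s_c(Y))^2&\to\lambda b^K\,\E b^{-\max\{S_\tau,S_\tau'\}}\le\lambda b^K\bigl(\E b^{-S_\tau/2}\bigr)^2=\lambda b^K\bigl(4\delta(1-\delta)\bigr)^\tau .
\end{align}

Flipping a coordinate of pattern $a$ changes the level of $c_i$ by $1-2a_i$. Suppose that an $m$-tuple is $\eta$-regular at $Y_0$. Given $Y_0$, the joint law of its level changes after $\tau$ flips is then within total variation distance
\begin{align}
\label{eq:tv}
\tau2^m\eta+\tau^2/n
\end{align}
of the law of $m$ independent copies of $S_\tau$. The second term accounts for coordinates that are flipped more than once.

The moments of $N_K$ may be unbounded. The next lemma bounds them after weighting by a function that hardly changes under a few flips.

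\begin{lemma}
\label{lem:stable}
Assume $\mathsf R(m)$, and fix $K\ge0$ and $\alpha>0$. There is a constant $A$ with the following property. For every fixed $\tau\ge1$ and all large $n$, there is a function $F:\{0,1\}^n\to[0,1]$, depending on the code, such that
\begin{align*}
\E F(Y)\ge1-\alpha,\qquad\E\bigl[F(Y)\,(N_K(Y))_m\bigr]\le A,\qquad\E\bigl(F(Y_0)-F(Y_{2L})\bigr)^2\le2L/\tau\quad(L\ge1).
\end{align*}
\end{lemma}

\begin{proof}
Put $T:=3\lambda b^K/\alpha$ and $B:=Tb^\tau$. Choose $\eta>0$ with $B^m\tau2^m\eta\le1/2$. Let $\CG$ be the set of points at which $W_\tau\le T$, $N_{K+\tau}\le B$, and all $m$-tuples of distinct codewords of level at most $K+\tau$ are $\eta$-regular. By~\eqref{eq:intensity}, \eqref{eq:W} and $\mathsf R(m)$, we have $\Pr[Y\in\CG]\ge1-\alpha$ for large $n$. Define $F:=P^\tau\one_\CG$. The first inequality follows.

For $x\in\CG$, summing the estimate~\eqref{eq:tv} over at most $B^m$ tuples gives
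\begin{align*}
\E\bigl[(N_K(Y_\tau))_m\mid Y_0=x\bigr]\le W_\tau(x)^m+1\le T^m+1=:A .
\end{align*}
Since $P$ is symmetric, this proves the second inequality.

The left side of the third equals $2\,\E\langle\one_\CG,P^{2\tau}(I-P^{2L})\one_\CG\rangle$, where the inner product is taken with respect to the uniform measure. The spectrum of $P^2$ lies in $[0,1]$, and $z^\tau(1-z^L)\le L/\tau$ on this interval.
\end{proof}

\subsection{From Pairs to Tuples}

The next lemma is the main step. Suppose that the errors of a codeword depend on the joint pattern of $m$ other codewords. We exhibit a random motion that preserves the levels of those $m$ codewords, and under which the extra codeword is exponentially less likely than usual to end at a low level. Too many codewords would then be needed at higher levels, contrary to~\eqref{eq:intensity}.

\begin{lemma}
\label{lem:regular}
For a separated sequence, $\mathsf R(m)$ holds for every $m$.
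\end{lemma}

\begin{proof}
We assume $\mathsf R(m)$ and prove $\mathsf R(m+1)$. Fix $K\ge0$.

\emph{Step 1: the form of a dependence.} Let $J=(c_1,\dots,c_m)$, and consider a tuple $(J,c)$ all of whose $m$-subtuples are $\eta$-regular at $y$. The products $\prod_{i\in I}(a_i-\delta)$, for $I\subseteq[m+1]$, form an orthogonal basis under the product measure. For $\emptyset\ne I\ne[m+1]$, their averages over the coordinates are $O(\eta)$. Let $\kappa$ be the average for $I=[m+1]$. Then $(J,c)$ is $O(\eta+|\kappa|)$-regular. It therefore suffices to exclude $|\kappa|\ge\kappa_0$ for each fixed $\kappa_0>0$, taking $\eta$ small in terms of $\kappa_0$.

Consider the coordinates at which $J$ has pattern $a\in\{0,1\}^m$. By expansion in the same basis, the fraction of them at which $c$ differs from $y$ is
\begin{align*}
f_a=\delta+\kappa\chi(a)+O(\eta),\qquad\chi(a):=\prod_{i=1}^m\frac{a_i-\delta}{\delta(1-\delta)} .
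\end{align*}
Flipping a random one of these coordinates multiplies $b^{-s_c}$, on average, by
\begin{align*}
\psi_a:=bf_a+b^{-1}(1-f_a)=1+(b-b^{-1})\kappa\chi(a)+O(\eta).
\end{align*}
Let $\bar a$ denote the complementary pattern. Because $\delta<1/2$, the sum $\chi(a)+\chi(\bar a)$ is positive for $a=(1,\dots,1)$. If $m\ge2$, it is negative for $a=(0,1,\dots,1)$. Hence, if $\kappa\le-\kappa_0$, or if $m\ge2$ and $\kappa\ge\kappa_0$, then the inequality of arithmetic and geometric means gives a pattern $a$ with
\begin{align}
\label{eq:defect}
\psi_a\psi_{\bar a}\le1-2\theta,\qquad\theta=\theta(\kappa_0,m,\delta)\in(0,1/2).
\end{align}
The remaining case is $m=1$ and $\kappa\ge\kappa_0$. Here $\dH(c_1,c)/n=2\delta(1-\delta)-2\kappa+O(\eta)$, and this is excluded by separation.

Now fix $a$ and $\theta$, and assume $\eta\le\delta^m/2$. Call a tuple $J$ of $m$ distinct codewords \emph{admissible at $y$} if it is $\eta$-regular at $y$ and its levels are at most $K$. Let $\CB_J$ be the set of $y$ at which $J$ is admissible and some codeword of level at most $K$ satisfies~\eqref{eq:defect}. We must show that $\CB:=\bigcup_J\CB_J$ has probability tending to $0$.

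\emph{Step 2: a motion that preserves the levels of $J$.} On the set where $J$ is admissible, let $Q_J$ be the kernel that flips one uniform coordinate of pattern $a$ and one uniform coordinate of pattern $\bar a$. This exchanges the patterns of the two coordinates. Thus $Q_J$ preserves all pattern frequencies and all levels of $J$, and it is symmetric. Both patterns have frequency at least $\delta^m/2$, so
\begin{align}
\label{eq:dominate}
Q_J^L(y,x)\le\Gamma^LP^{2L}(y,x),\qquad\Gamma:=2\delta^{-2m}.
\end{align}

Fix $L$ and a point $x$ at which $J$ is admissible. During $L$ steps from $x$, the values $\psi_a$ and $\psi_{\bar a}$ of any codeword change by $O(L/n)$. So, for large $n$, a codeword $c$ that satisfies~\eqref{eq:defect} at some point reachable in $L$ steps has $\psi_a\psi_{\bar a}\le1-\theta$ along every such path. For this codeword, each step multiplies the expectation of $b^{-s_c}$ by at most $1-\theta$. Markov's inequality and a union bound now give
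\begin{align}
\label{eq:Z}
Q_J^L(x,\CB_J)\le Z_L(x):=\min\Bigl\{1,\,(1-\theta)^L\sum_{c:\,s_c(x)\le K+2L}b^{K-s_c(x)}\Bigr\}.
\end{align}
Note that $Z_L$ does not depend on $J$. By~\eqref{eq:intensity}, treating the event $N_{-L}>0$ separately,
\begin{align}
\label{eq:Zsmall}
\limsup_{n\to\infty}\E Z_L(Y)\le\lambda b^{-L}+\lambda b^K(K+3L)(1-\theta)^L,
\end{align}
and the right side tends to $0$ as $L\to\infty$.

\emph{Step 3: choice of scales.} Fix $\alpha>0$, take $A$ from Lemma~\ref{lem:stable}, and put $i_0:=\lceil4A/\alpha\rceil$. Starting from $A_1:=1$, choose successively, for $i=1,\dots,i_0$, constants $L_i$ and $A_{i+1}>A_i$ such that
\begin{align}
\label{eq:scales}
A_i^m\,\E Z_{L_i}(Y)\le\alpha,\qquad\Pr[N_{K+2L_i}(Y)>A_{i+1}]\le\alpha
\end{align}
for all large $n$. This is possible by~\eqref{eq:Zsmall} and~\eqref{eq:intensity}. Next choose $\tau$ with $32L_i\Gamma^{L_i}/\tau\le\alpha$ for all $i\le i_0$, and let $F$ be given by Lemma~\ref{lem:stable}. The intervals $(A_i,A_{i+1}]$ are disjoint. Hence, for each large $n$, some $i\le i_0$ satisfies
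\begin{align}
\label{eq:pigeon}
\E\bigl[(N_K(Y))_m\,\one_{\{F(Y)\ge1/4,\ A_i<N_K(Y)\le A_{i+1}\}}\bigr]\le4A/i_0\le\alpha .
\end{align}
For this $i$, put $L:=L_i$ and $\Omega:=\{x:F(x)\ge1/4,\ N_K(x)\le A_{i+1}\}$.

\emph{Step 4: reversing the motion.} When $Y\in\CB$, choose $J$ with $Y\in\CB_J$ by a fixed rule, and draw $X$ from $Q_J^L(Y,\cdot)$. Then $X\in\Omega$ unless
\begin{align*}
F(Y)<1/2,\qquad|F(X)-F(Y)|>1/4,\qquad\text{or}\qquad N_{K+2L}(Y)>A_{i+1}.
\end{align*}
The first event has probability at most $2\alpha$. The second has probability at most $16\Gamma^L\cdot2L/\tau\le\alpha$, by~\eqref{eq:dominate} and Lemma~\ref{lem:stable}. The third has probability at most $\alpha$, by~\eqref{eq:scales}. On the other hand, the symmetry of $Q_J$ and~\eqref{eq:Z} give
\begin{align*}
\Pr[Y\in\CB,\ X\in\Omega]
&\le\E\Bigl[2^{-n}\sum_J\sum_{y\in\CB_J}Q_J^L(y,\Omega)\Bigr]
=\E\Bigl[2^{-n}\sum_{x\in\Omega}\ \sum_{J\text{ admissible at }x}Q_J^L(x,\CB_J)\Bigr]\\
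&\le\E\bigl[\one_\Omega(Y)\,(N_K(Y))_m\,Z_L(Y)\bigr]\le2\alpha .
\end{align*}
The last step uses~\eqref{eq:scales} where $N_K\le A_i$, and~\eqref{eq:pigeon} elsewhere. Thus $\Pr[Y\in\CB]\le6\alpha$ for large $n$, and $\alpha$ was arbitrary.
\end{proof}

\subsection{Comparison with the Random-Coding Bound}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
(i) Take $K=0$ and fix $\tau$. Only codewords of level at most $\tau$ at $Y_0$ can contribute to $N_0(Y_\tau)$. Their number is bounded in probability by~\eqref{eq:intensity}. By Lemma~\ref{lem:regular}, for every $\eta>0$ they form an $\eta$-regular tuple with probability tending to $1$. By~\eqref{eq:tv}, the law of $N_0(Y_\tau)$ is therefore within $o(1)$ of that of a sum of indicators which, given $Y_0$ and the code, are independent with means $p_\tau(s_c(Y_0))$.

Since $Y_\tau$ is uniform, Le Cam's inequality and~\eqref{eq:squares} show that $N_0(Y)$ is within total variation distance $\lambda(4\delta(1-\delta))^\tau+o(1)$ of a Poisson variable with random mean $W_\tau(Y_0)$. Now let $\tau$ tend to infinity sufficiently slowly with $n$. By~\eqref{eq:W}, the random means are tight, and each of their limits $W$ has $\E W\le\lambda$. This proves the first claim. Jensen's inequality gives $\E e^{-W}\ge e^{-\lambda}$, which is~\eqref{eq:converse}.

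(ii) Let $r_*$ be the least radius with $\lambda_{r_*}\ge1$. The numbers $\lambda_{r_*}$ are bounded, so by passing to subsequences we may assume that they converge. Since $\lambda_{r+1}/\lambda_r\ge(n-r)/(r+1)$, there is a constant $b_0>1$ such that, for each fixed $K\ge0$,
\begin{align}
\label{eq:tails}
\sum_{r<r_*-K}\lambda_r+\sum_{r_*+K<r<n}\frac1{\lambda_r}=O(b_0^{-K})+o(1).
\end{align}
Compare the two sums in~\eqref{eq:rho} term by term. For $r<r_*-K$, both terms lie in $[1-\lambda_r,1]$. For $r>r_*+K$, the random-coding term is at most $1/\lambda_r$. To the other $2K+1$ terms, apply~\eqref{eq:converse}. Letting $K\to\infty$ in~\eqref{eq:tails} proves the claim.

(iii) If $\omega=1$, then $\E(|\CC\cap B(Y,r)|)_2\le\lambda_r^2$ for every $r$. The list sizes in (i) are therefore uniformly integrable, so $\E W=\lambda$. By Fatou's lemma, $\E W^2\le\lambda^2$. Hence $W=\lambda$ almost surely. Chebyshev's inequality also gives $\Pr[\dH(Y,\CC)>r]\le1/\lambda_r$ for every $r$. The comparison in (ii) now holds in both directions.
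\end{proof}

\section{Multi-Level Character-Reed--Solomon Code}
\label{sec:crs}

A CRS codeword is obtained by applying an additive character to each coordinate of an RS codeword~\cite{RM}. All its coordinates thus have the same modulus. We replace the character by a table of Gaussian values.

\begin{definition}[Multi-Level CRS Code]
Fix distinct $\alpha_1,\dots,\alpha_n\in\fq$. Let $g_i(x)$, for $i\in[n]$ and $x\in\fq$, be independent standard complex Gaussians. The \emph{multi-level CRS code} consists of the $M=q^k$ lines spanned by
\begin{align}
c_f:=\bigl(g_1(f(\alpha_1)),\dots,g_n(f(\alpha_n))\bigr),\qquad f\in\fq[X],\ \deg f<k .
\end{align}
\end{definition}

Such a code is specified by $nq$ complex numbers, in place of the $nq^k$ needed for a random codebook. For large $n$ and $M$, the random-coding and sphere-covering bounds in $G_{1,n}(\BC)$ differ by a factor $1+\Theta(1/n)$. The error in the next theorem is of smaller order than this gap.

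\begin{theorem}
\label{thm:crs}
Suppose that $n\to\infty$, $k\ge1$ and $n^3=o(q^{1-k/(n-1)})$. Then, for the uniform source on $G_{1,n}(\BC)$, the multi-level CRS code satisfies
\begin{align}
\E\,\rC(\CC)=\bigl(1+o(1/n)\bigr)\,\rCr .
\end{align}
In particular, this holds if $q\ge n^4$ and $k\log q=O(n)$.
\end{theorem}

\begin{proof}
Put $z_0:=M^{-1/(2n-2)}$, so that $\rCr=\Theta(z_0)$. The hypothesis says that $\xi:=n^2/(qz_0^2)=o(1/n)$, and it implies $k<n-1$.

Fix $z\in[z_0/2,1]$, and put $v:=z^{2n-2}$ and $\lambda:=Mv$. Let $I_f$ be the indicator of $\dc(Y,c_f)\le z$. Let $D_f$ be the set of message polynomials that agree with $f$ at some evaluation point. Given $Y$, the indicator $I_f$ has mean $v$ and is independent of the indicators outside $D_f$. Since $|D_f|\le nq^{k-1}$, we have $b_1\le\lambda^2n/q$ in~\eqref{eq:agg}.

Suppose that $f'\ne f$ agrees with $f$ at exactly $j\ge1$ evaluation points. Let $S$ be the set of the other $n-j$ coordinates, and put $T:=\|c_{f'}|_S\|^2/\|c_{f'}\|^2$. Then $T\sim\mathrm{Beta}(n-j,j)$, so that
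\begin{align*}
\E\,T^{-(n-j-1)}=\binom{n-1}j .
\end{align*}
If $I_{f'}=1$, the restrictions of $c_{f'}$ and $Y$ to $S$ are at chordal distance at most $z/\sqrt T$ in $\BC^{n-j}$. The direction of $c_{f'}|_S$ is uniform and independent of $(Y,c_f,T)$. Also, $Y$ is uniform and independent of $(c_f,T)$. Therefore
\begin{align*}
\E[I_fI_{f'}]\le v\,\E(z^2/T)^{n-j-1}=v^2z^{-2j}\binom{n-1}j .
\end{align*}
For given $f$, there are at most $\binom njq^{k-j}$ such polynomials $f'$. The average of $b_2$ over $Y$ is thus at most $\lambda^2(e^{n^2/(qz^2)}-1)\le2\lambda^2n^2/(qz^2)$ for large $n$. Applying~\eqref{eq:agg} and Chebyshev's inequality conditionally on $Y$, we obtain
\begin{align}
\label{eq:crs}
\Pr[\dc(Y,\CC)>z]=e^{-\lambda}+O(\lambda^2\xi),\qquad
\Pr[\dc(Y,\CC)>z]\le\frac1\lambda+\frac{2n^2}{qz^2}.
\end{align}

It remains to integrate $|\Pr[\dc(Y,\CC)>z]-(1-v)^M|$ over $z\in[0,1]$. Fix $\Lambda>1$, and note that
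\begin{align*}
dz=\frac{z_0\,\lambda^{1/(2n-2)}}{(2n-2)\lambda}\,d\lambda .
\end{align*}
For $\lambda<1/\Lambda$, the integrand is at most $\lambda$, and this range contributes $O(z_0/(n\Lambda))$. The range $1/\Lambda\le\lambda\le\Lambda$ contributes $o(z_0/n)$, by the first estimate in~\eqref{eq:crs}. The range $\lambda>\Lambda$ contributes $O(z_0/(n\sqrt\Lambda))+2\xi z_0$, by the second. Letting $\Lambda\to\infty$ completes the proof.
\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

We determined, up to a vanishing additive error, the average covering radius of every linear MDS code whose rate is bounded away from $0$ and $1$. It coincides with the random-coding bound. At every fixed rate, the same bound is a converse for separated binary codes, and pairwise independent ensembles attain it. In the Grassmann space, RS codes over large enough fields attain the corresponding bound for the uniform source when combined with random Gaussian tables.

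Several questions remain open. The first is whether separation can be dropped from Theorem~\ref{thm:binary}(ii). Any fixed-rate binary family that beats random codes by a constant must fail to be separated, so this is now a question about clusters of nearby codewords.

The second concerns RS codes of rate tending to $0$ or $1$, and especially those of redundancy $n^a$ with $a<1$. There, only boundedly many of the spaces $U_E$ can be independent at the critical radius, so our moment computation does not apply.

The third is algorithmic. At constant rate over fields of polynomial size, a typical word agrees with some RS codeword in $k+\Theta(n/\log n)$ coordinates. Our results do not give an efficient way to find such a codeword. It would already be interesting to find $k+n^{\Omega(1)}$ agreements in polynomial time.

\end{document}
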